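# A Semi-Local Convergence Criterion for Weighted Three Step Schemes and Its Sharpness in the Lipschitz Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study three step schemes with operator weights for equations in Banach spaces. Each weight is only required to lie in a ball centred at $cI$, where $0\le c\le1$. Under generalized continuity conditions on the first derivative, we prove a semi-local convergence criterion with a priori error bounds. Under the Lipschitz condition, when the centres are $(O,O)$, $(O,I)$ or $(I,O)$, the criterion is necessary and sufficient for convergence on the whole class of problems, and the error bounds are attained. This holds for balls of any size. For these centres, and also for $(I,I)$, we show that small constant radii reduce the Kantorovich constant $1/2$ by an exponentially small amount, and we find the leading constant in the exponent.

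**Keywords:** three step scheme; semi-local convergence; Kantorovich constant; optimal error bounds; Banach space

## 1. Introduction

Let $E$ and $E_1$ be real Banach spaces, let $D\subset E$ be open, and let $F:D\to E_1$ be continuously Fréchet differentiable. To approximate a solution $x_*$ of

$$F(x)=0, \tag{1}$$

Regmi, Argyros, Argyros and George [1] considered the scheme

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),
\end{aligned}\tag{2}$$

where the weights $A_n=A(x_n,y_n)$ and $B_n=B(x_n,y_n)$ are bounded linear operators on $E$. Familiar choices include the following.

**Newton's scheme:** $A_n=B_n=O$.

**Traub's schemes:** $A_n=I$, with $B_n=O$ (two steps) or $B_n=I$ (three steps).

**An Ostrowski-type scheme:** $A_n=3I-2F'(x_n)^{-1}\int_0^1F'(x_n+\theta(y_n-x_n))\,d\theta$ and $B_n=O$.

Theorem 1 of [1] gives sufficient conditions for the semi-local convergence of (2). It requires invertible weights and three inequalities along the unknown orbit, and its proof majorizes the total length of that orbit. Sufficient conditions for related families are given in [2–4].

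The benchmark is the Lipschitz case. Let $L$ be a Lipschitz constant of $F'(x_0)^{-1}F'$, let $\eta$ bound the first Newton step, and put $h=L\eta$. Newton's and Traub's schemes converge if $h\le1/2$ [5–7]. For the inexact Newton method, Ferreira and Svaiter [8] allow the relative residual $(1-\sqrt{2h})/(1+\sqrt{2h})$, so the loss in the constant $1/2$ is proportional to the tolerance.

We assume only that $\|A_n-aI\|\le\alpha$ and $\|B_n-bI\|\le\beta$. Here $a,b\in[0,1]$, and the radii may depend on $\|x_n-x_0\|$ and $\|y_n-x_n\|$. The results are as follows.

1. Theorem 1 gives a scalar convergence criterion and error bounds under continuity conditions of the type used in [1]. The weights need not be invertible, and nothing is assumed about the orbit.

2. In the Lipschitz case with $(a,b)=(0,0)$, $(0,1)$ or $(1,0)$, Theorem 2 shows that the criterion is necessary and that the bounds are attained. No theorem based on the same data can improve either. The case $(0,0)$ is that of weights known only through bounds on their norms.

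3. In the Lipschitz case with $a,b\in\{0,1\}$ and constant radii tending to zero, Theorem 3 determines the asymptotics of the optimal Kantorovich constant $H$. For instance, if $a=b=1$, then
$$\log\frac1{1-2H}=\frac{13\pi\log(128/39)}{\sqrt{24(10\alpha+9\beta)}}+O\Big(\log\frac1{\alpha+\beta}\Big).$$
By Proposition 1, Theorem 1 of [1] must lose at least a constant multiple of $(\alpha+\beta)^2$ on the same class, however its majorants are chosen.

Necessity always refers to a class of equations and weights. For $a=b=1$ we prove only asymptotic sharpness. For other continuity moduli we prove only sufficiency, and for a particular weight formula the orbit conditions of [1] may hold when our criterion does not.

The proof compares (2) with the scheme whose weights are exactly $aI$ and $bI$. Comparison of perturbed and exact Newton sequences is classical in error analysis [9,10]. The passage time estimate in Lemma 4 is of a kind familiar from intermittency [11]. The main new ingredients are a comparison recursion that loses nothing in the cases of Theorem 2 and the operators that attain it.

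Section 2 studies the scalar sequences. Sections 3 and 4 treat semi-local convergence and sharpness. Examples and conclusions follow in Sections 5 and 6.

## 2. Convergence of the Majorizing Sequences

Set $T=[0,\infty)$. Let $\psi_0,\psi:T\to T$ be continuous and nondecreasing, and set $T_0=\{t\in T:\psi_0(t)<1\}$. Let $\alpha,\beta:T_0\times T\to T$ be continuous and nondecreasing in each variable. Fix $\eta\ge0$ and $a,b\in[0,1]$.

We number all substeps consecutively. Throughout the paper,
$$k=3n+j,\quad j\in\{0,1,2\},\quad m=3n,\quad (c_m,c_{m+1},c_{m+2})=(1,a,b).$$
As in [1], $\bar\psi$ stands for $\psi_0$ when $n=0$ and for $\psi$ when $n\ge1$.

The first group of sequences will control the scheme with weights $aI$ and $bI$. Put $t_0=0$, $r_0=\eta$ and

$$p_k=\frac{r_k}{1-\psi_0(t_m)},\qquad t_{k+1}=t_k+c_kp_k,\qquad r_{k+1}=(1-c_k)r_k+\int_{t_k-t_m}^{t_{k+1}-t_m}\bar\psi(s)\,ds. \tag{3}$$

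The second group will control the distance between that scheme and (2). Put $e_0=0$ and

$$\begin{aligned}
\hat e_k&=\frac{\bar\psi(e_m)p_k+\int_{\rho_k}^{\rho_k+e_k}\bar\psi(s)\,ds}{1-\psi_0(t_m+e_m)},\qquad s_k=p_k+e_k+\hat e_k,\\
e_{k+1}&=(1-c_k)e_k+c_k\hat e_k+\delta_ks_k.
\end{aligned}\tag{4}$$

Here $\rho_m=0$, $\rho_k=t_k-t_m+e_m$ for $j=1,2$, and
$$\delta_m=0,\qquad\delta_{m+1}=\alpha(t_m+e_m,s_m),\qquad\delta_{m+2}=\beta(t_m+e_m,s_m).$$

**Definition 1.** The data satisfy *criterion* (K) if
$$\psi_0(t_{3n}+e_{3n})<1\ \text{ for all } n,\qquad t_*:=\lim_{k\to\infty}t_k<\infty,\qquad\lim_{k\to\infty}e_k=0.$$
In that case we set $R=\sup_k(t_k+e_k)$, so that $t_*\le R<\infty$.

**Remark 1.** The integral $\int_u^{u+v}\bar\psi$ is nondecreasing in $u,v\ge0$. By induction, $p_k$, $t_k-t_m$, $t_k$, $r_k$ and $e_k$ are therefore continuous nondecreasing functions of $\eta$ that vanish at $\eta=0$. If they are defined for some $\eta$, they are defined for every smaller $\eta$.

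By the *Lipschitz case* we mean $\psi_0(t)=\psi(t)=Lt$ with $L>0$. In this case we always multiply the norm of $E$ by $L$, so that $L=1$ and $\eta=h$. Induction in (3) then gives

$$r_k=h-t_k+\tfrac12t_k^2. \tag{5}$$

For the rest of this section we consider the Lipschitz case with constant radii $\alpha,\beta$. Define
$$h_n=\frac{r_{3n}}{(1-t_{3n})^2},\qquad\varepsilon_n=\frac{e_{3n}}{1-t_{3n}}.$$
Dividing all lengths in the $n$th cycle by $1-t_{3n}$ turns (3) and (4) into

$$h_{n+1}=\frac{P_3(h_n)}{(1-\tau_3(h_n))^2},\qquad\varepsilon_{n+1}=\Phi(h_n,\varepsilon_n),\qquad(h_0,\varepsilon_0)=(h,0). \tag{6}$$

The functions $P_j(\mu)$, $\tau_j(\mu)$ and $\Phi(\mu,\varepsilon)$ are given by $P_0=\mu$, $\tau_0=0$ and

$$\begin{gathered}
\tau_{j+1}=\tau_j+c_jP_j,\qquad P_{j+1}=(1-c_j)P_j+c_jP_j\big(\tau_j+\tfrac12c_jP_j\big)\qquad(j=0,1,2),\\
Y_1=\frac{\varepsilon\mu+\varepsilon^2/2}{1-\varepsilon},\qquad\hat Y_j=\frac{\varepsilon P_j+(\tau_j+\varepsilon)Y_j+Y_j^2/2}{1-\varepsilon}\qquad(j=1,2),\\
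Y_{j+1}=(1-c_j)Y_j+c_j\hat Y_j+\delta_j(P_j+Y_j+\hat Y_j)\quad(j=1,2),\qquad\Phi=\frac{Y_3}{1-\tau_3},
\end{gathered}\tag{7}$$

where $\delta_1=\alpha$ and $\delta_2=\beta$.

At $\mu=1/2$ we have $P_j=(1-\tau_j)^2/2$, and hence
$$\lambda:=1-\tau_3(1/2)\in(0,1/2].$$
It follows from (7) that $\Phi$ is a power series in $\mu,\varepsilon,\alpha,\beta$ with nonnegative coefficients, convergent for $0\le\mu\le1/2$ and $0\le\varepsilon<1$. In particular, $\Phi$ is nondecreasing in each variable. Moreover, $\Phi(0,\varepsilon)=O(\varepsilon^2)$, and $\Phi(0,\varepsilon)/\varepsilon$ is nondecreasing.

**Lemma 1.** *Suppose $0\le h\le1/2$, and set $\Delta=1-2h$. Then the sequences (3) are well defined, $t_*=1-\sqrt\Delta$, the sequence $\{h_n\}$ is nonincreasing, and*

$$0\le1-2h_n\le\Delta\lambda^{-2n},\qquad2\Delta h_n\le\lambda^{2n}. \tag{8}$$

**Proof.** If $t_m<1$, then (5) gives $1-2h_n=\Delta/(1-t_m)^2$. Thus $h_n\le1/2$ and $(1-t_m)^2\ge\Delta$.

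The polynomials $\tau_3(\mu)$ and $P_3(\mu)/\mu$ have nonnegative coefficients. Therefore $1-\tau_3(h_n)\ge\lambda$ and $P_3(h_n)\le\lambda^2h_n$. By induction,
$$1-t_{3n}\ge\lambda^n,\qquad r_{3n}\le\lambda^{2n}/2.$$
These estimates give (8). The formula for $1-2h_n$ shows that $h_n$ is nonincreasing. Letting $n\to\infty$ in (5) with $k=3n$ gives the value of $t_*$. $\square$

The next lemma shows that (K) can be certified in finitely many steps.

**Lemma 2.** *Suppose $0<h<1/2$ and $\alpha+\beta>0$. Then* (K) *holds if and only if there is an $n$ such that $\varepsilon_0,\dots,\varepsilon_n<1$ and $\varepsilon_{n+1}<\varepsilon_n$.*

**Proof.** By Lemma 1, $h_n\to0$ and $\sqrt\Delta\le1-t_m\le1$. In view of (7), criterion (K) is thus equivalent to having $\varepsilon_n<1$ for all $n$ and $\varepsilon_n\to0$. Since $\varepsilon_1>0$, this forces a strict decrease at some step.

Conversely, let $\varepsilon_{n+1}<\varepsilon_n<1$. Since $\{h_i\}$ is nonincreasing and $\Phi$ is monotone, $\{\varepsilon_i\}_{i\ge n}$ is nonincreasing. Its limit satisfies
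$$\varepsilon_*=\Phi(0,\varepsilon_*)\le\varepsilon_*\frac{\Phi(0,\varepsilon_n)}{\varepsilon_n}\le\varepsilon_*\frac{\varepsilon_{n+1}}{\varepsilon_n}.$$
Hence $\varepsilon_*=0$. $\square$

The last two lemmas describe (6) near $h=1/2$.

**Lemma 3.** *Suppose $a,b\in\{0,1\}$. As $\varepsilon,\alpha,\beta\downarrow0$,*

$$\Phi(1/2,\varepsilon)=\varepsilon+\kappa\varepsilon^2+\sigma+O(\varepsilon^3+\sigma\varepsilon+\sigma^2), \tag{9}$$

*with the following values.*

| $(a,b)$ | $\lambda$ | $\kappa$ | $\sigma$ |
|---|---|---|---|
| $(0,0)$ | $1/2$ | $2$ | $(\alpha+\beta)/4$ |
| $(0,1)$ | $3/8$ | $4$ | $(\alpha+2\beta)/6$ |
| $(1,0)$ | $3/8$ | $4$ | $(16\alpha+9\beta)/48$ |
| $(1,1)$ | $39/128$ | $72/13$ | $(10\alpha+9\beta)/39$ |

**Proof.** First let $\alpha=\beta=0$. A substep with $c_j=0$ then changes nothing. After one, two and three substeps with $c_j=1$, the quantity $1-\tau$ equals $1/2$, $3/8$ and $39/128$. By (7), the corresponding values of $Y$ are
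$$\tfrac12\varepsilon+\varepsilon^2,\qquad\tfrac38\varepsilon+\tfrac32\varepsilon^2,\qquad\tfrac{39}{128}\varepsilon+\tfrac{27}{16}\varepsilon^2,$$
up to $O(\varepsilon^3)$. This gives $\lambda$ and $\kappa$.

Next let $\varepsilon=0$. Then $Y_1=0$, $Y_2=\alpha/8$ and
$$Y_3=(1-b+b\tau_2)\frac\alpha8+\beta P_2+O((\alpha+\beta)^2).$$
Here $(\tau_2,P_2)$ is $(1/2,1/8)$ for $a=0$ and $(5/8,9/128)$ for $a=1$. Division by $\lambda$ gives $\sigma$. Since $\sigma$ is comparable to $\alpha+\beta$, the remaining terms of the power series are covered by the error in (9). $\square$

**Lemma 4.** *Fix $\kappa,M_0>0$, and then fix a sufficiently small $\gamma>0$. Suppose $\omega_0=0$ and*
$$|\omega_{n+1}-\omega_n-\kappa\omega_n^2-\sigma|\le M_0(\omega_n^3+\sigma\omega_n+\sigma^2)\quad\text{whenever }0\le\omega_n\le\gamma.$$
*Then, as $\sigma\downarrow0$, the first index $N$ with $\omega_N>\gamma$ satisfies*
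$$N=\frac{\pi}{2\sqrt{\kappa\sigma}}+O\Big(\log\frac1\sigma\Big).$$

**Proof.** Set $g(s)=\sigma+\kappa s^2$. The hypothesis gives
$$\omega_{n+1}-\omega_n=g(\omega_n)\big(1+O(\omega_n+\sigma)\big).$$
For small $\gamma$ and $\sigma$, this increment lies between $g(\omega_n)/2$ and $2g(\omega_n)$. Thus $N$ is finite and $\omega_N<1$.

For $n<N$ and $s\in[\omega_n,\omega_{n+1}]$, we have $0\le g(s)-g(\omega_n)\le4\kappa s\,g(\omega_n)$. Consequently,
$$\frac1{\omega_{n+1}-\omega_n}=\frac{1+O(s+\sigma)}{g(s)}.$$
Integrating over each interval and summing, we obtain
$$N=\frac{\arctan(\omega_N\sqrt{\kappa/\sigma})}{\sqrt{\kappa\sigma}}+O\Big(\int_0^1\frac{s+\sigma}{g(s)}\,ds\Big).$$
The last integral is $O(\log(1/\sigma))$. Since $\omega_N>\gamma$, the arctangent is $\pi/2+O(\sqrt\sigma)$. $\square$

## 3. Semi-Local Convergence

We return to general $\psi_0,\psi,\alpha,\beta$. Let $U[x,r]$ denote the closed ball with centre $x$ and radius $r$, and let $x_0\in D_0\subset D$. We use the following conditions.

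**(C1)** $F'(x_0)$ has a bounded inverse, and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

**(C2)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\psi_0(\|x-x_0\|)$ for $x\in D_0$.

**(C3)** $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\psi(\|x-y\|)$ for $x,y\in D_0$.

**(C4)** For $x,y\in D_0$ with $\|x-x_0\|\in T_0$,
$$\|A(x,y)-aI\|\le\alpha(\|x-x_0\|,\|y-x\|),\qquad\|B(x,y)-bI\|\le\beta(\|x-x_0\|,\|y-x\|).$$

**(C5)** Criterion (K) holds, and $U[x_0,R]\subset D_0$.

Conditions (C1)–(C3) correspond to (A1)–(A3) of [1], while (C4) replaces the orbit conditions (A4). For example, on a convex $D_0$ the Ostrowski-type weights of Section 1 satisfy (C4) with $a=1$, $b=0$, $\beta=0$ and
$$\alpha(t,s)=\frac{2\int_0^1\psi(\theta s)\,d\theta}{1-\psi_0(t)}.$$

Write $(\xi_m,\xi_{m+1},\xi_{m+2})=(x_n,y_n,z_n)$.

**Theorem 1.** *Under* (C1)–(C5), *scheme (2) is well defined, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge to a solution $x_*\in U[x_0,t_*]$ of (1). For every $k\ge0$,*

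$$\|\xi_k-x_0\|\le t_k+e_k,\qquad\|\xi_k-x_*\|\le t_*-t_k+e_k. \tag{10}$$

**Proof.** Replacing $F$ by $F'(x_0)^{-1}F$ does not change (2), so assume $F'(x_0)=I$. By (C2) and the Banach lemma, $F'(x)$ is invertible and

$$\|F'(x)^{-1}\|\le\frac1{1-\psi_0(t)}\quad\text{if }x\in D_0,\ \|x-x_0\|\le t\in T_0. \tag{11}$$

*Step 1: the reference orbit.* Define $\zeta_0=x_0$ and
$$\hat\zeta_k=\zeta_k-F'(\zeta_m)^{-1}F(\zeta_k),\qquad\zeta_{k+1}=\zeta_k+c_k(\hat\zeta_k-\zeta_k).$$
We claim that

$$\|F(\zeta_k)\|\le r_k,\qquad\|\hat\zeta_k-\zeta_k\|\le p_k,\qquad\|\zeta_{k+1}-\zeta_k\|\le t_{k+1}-t_k. \tag{12}$$

The first estimate holds for $k=0$. Assume it holds at $k$ and that all three hold at earlier indices. Then $\|\zeta_m-x_0\|\le t_m$, and (11) gives the other two estimates at $k$. In particular, $\zeta_{k+1}\in U[x_0,t_*]$. Furthermore,

$$F(\zeta_{k+1})=(1-c_k)F(\zeta_k)+\int_0^1\big[F'(\zeta_k+\theta(\zeta_{k+1}-\zeta_k))-F'(\zeta_m)\big](\zeta_{k+1}-\zeta_k)\,d\theta. \tag{13}$$

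Using (C3), or (C2) when $n=0$, we get $\|F(\zeta_{k+1})\|\le r_{k+1}$. This proves (12).

Thus $\zeta_k$ converges to a point $x_*$ with $\|\zeta_k-x_*\|\le t_*-t_k$. Since $r_m\le p_m=t_{m+1}-t_m\to0$, we have $F(x_*)=0$.

*Step 2: the distance between the orbits.* Put $(W_m,W_{m+1},W_{m+2})=(I,A_n,B_n)$. Scheme (2) reads
$$\hat\xi_k=\xi_k-F'(\xi_m)^{-1}F(\xi_k),\qquad\xi_{k+1}=\xi_k+W_k(\hat\xi_k-\xi_k).$$
Set $d_k=\xi_k-\zeta_k$ and $\hat d_k=\hat\xi_k-\hat\zeta_k$. Subtracting the two schemes gives

$$F'(\xi_m)\hat d_k=-\big[F(\xi_k)-F(\zeta_k)-F'(\xi_m)d_k\big]-\big[F'(\xi_m)-F'(\zeta_m)\big](\hat\zeta_k-\zeta_k), \tag{14}$$

$$d_{k+1}=(1-c_k)d_k+c_k\hat d_k+(W_k-c_kI)(\hat\xi_k-\xi_k). \tag{15}$$

We show by induction that $\xi_k$ is defined and $\|d_k\|\le e_k$. This is clear for $k=0$. If it holds up to $k$, then $\xi_0,\dots,\xi_k\in U[x_0,R]$, and (11) applies at $\xi_m$ with $t=t_m+e_m$.

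The first bracket in (14) equals
$$\int_0^1[F'(\zeta_k+\theta d_k)-F'(\xi_m)]d_k\,d\theta.$$
The distance from $\zeta_k+\theta d_k$ to $\xi_m$ is at most $(1-\theta)e_m$ if $k=m$, and at most $\rho_k+\theta e_k$ if $k>m$. In both cases the bracket has norm at most $\int_{\rho_k}^{\rho_k+e_k}\bar\psi$. The last term of (14) has norm at most $\bar\psi(e_m)p_k$. Therefore
$$\|\hat d_k\|\le\hat e_k,\qquad\|\hat\xi_k-\xi_k\|=\|\hat\zeta_k-\zeta_k+\hat d_k-d_k\|\le s_k.$$
In particular, $\|y_n-x_n\|\le s_m$. Hence $\|W_k-c_kI\|\le\delta_k$, trivially for $k=m$ and by (C4) for $k>m$. Now (15) gives $\|d_{k+1}\|\le e_{k+1}$.

Combining the two steps proves (10). Convergence follows because $e_k\to0$. $\square$

## 4. Sharpness

Throughout this section we are in the normalized Lipschitz case, with $a,b\in\{0,1\}$ and $h>0$. Let $\mathcal P(h)$ be the class of all problems $(E,E_1,F,x_0,A,B)$ that satisfy (C1)–(C4) with $\eta=h$ and $D_0=D=E$. These classes increase with $h$. We say that (2) *converges on* $\mathcal P(h)$ if, for every problem in the class, it is well defined and $x_n$ tends to a zero of $F$.

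We first construct the extremal operators. Set
$$q=1+a+b,\qquad J_n=\{qn,\dots,qn+q-1\},\qquad(\nu_0,\nu_1,\nu_2,\nu_3)=(0,1,1+a,q).$$
Let $E=E_1$ be the real space $\ell^1$ with the following unit vector basis.

- If $q\le2$, the basis consists of vectors $u_i$ and $v_n$ $(i,n\ge0)$, and we abbreviate $w_n=(-1)^{q-1}v_{n+1}$.
- If $q=3$, it consists of vectors $u_i$, $v_n$, $w_n$ and $w_n'$ $(i,n\ge0)$.

The coordinate of $x$ along a basis vector $v$ is denoted by $x[v]$. Define a symmetric bilinear map $Q:E\times E\to E$ by prescribing, for all $n\ge0$,

$$\begin{aligned}
Q(u_i,u_l)&=u_l&&(i<qn,\ l\in J_n),\\
Q(u_i,u_l)&=u_{l+1}&&(i\le l,\ i,l\in J_n),\\
Q(u_i,v_{n+1})&=v_{n+1}&&(i<qn),\\
Q(u_i,v_{n+1})&=-v_{n+1}&&(i\in J_n),\\
Q(v_l,v_{n+1})&=v_{n+1}&&(l\le n),\\
Q(v_n,u_{qn})&=w_n,\\
Q(v_n,u_{qn+\nu})&=(-1)^{q-\nu-1}v_{n+1}&&(1\le\nu\le q).
\end{aligned}$$

If $q=3$, prescribe in addition, for $w\in\{w_n,w_n'\}$,
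$$\begin{gathered}
Q(u_i,w)=w\quad(i<qn),\qquad Q(u_i,w)=-v_{n+1}\quad(i\in J_n),\\
Q(v_n,w_n)=w_n',\qquad Q(w_n,w_n)=-v_{n+1}.
\end{gathered}$$
No pair is listed twice. On all other pairs of basis vectors $Q$ is zero. In particular, $Q(v_n,v_n)=0$. Finally, put

$$\chi_n(s)=\begin{cases}-\frac12s^2w_n,&s\ge0,\\ \frac12s^2v_n,&s\le0,\end{cases}\qquad F(x)=x-hu_0-\tfrac12Q(x,x)-\sum_{n\ge0}\chi_n(x[v_n]), \tag{16}$$

and take $x_0=0$. We keep the notation of the proof of Theorem 1.

**Lemma 5.** *The operator (16) has the following properties.*

(i) *It satisfies* (C1)–(C3) *on $E$, with $\eta=h$ and $\psi_0(t)=\psi(t)=t$.*

(ii) *As long as $t_m<1$, we have $\hat\zeta_k-\zeta_k=p_ku_{qn+\nu_j}$.*

(iii) *Suppose $d_m=ev_n$ with $e\ge0$. Then $\|\xi_m\|=t_m+e$ and*

$$F'(\xi_m)v_i=(1-t_m-e)v_i\qquad(i>n). \tag{17}$$

*If $t_m+e<1$, then $F'(\xi_m)$ is invertible and*

$$F'(\xi_m)\hat d_m=(ep_m+\tfrac12e^2)w_n. \tag{18}$$

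*If, in addition, $j\in\{1,2\}$ and $d_k[v_i]=0$ for all $i\ne n+1$, then*

$$F'(\xi_m)\hat d_k=Q\big(\zeta_k-\zeta_m-ev_n+\tfrac12d_k,\,d_k\big)+\chi_{n+1}(d_k[v_{n+1}])+(-1)^{q-\nu_j-1}ep_kv_{n+1}. \tag{19}$$

**Proof.** (i) We have $\|Q\|\le1$, and each $\chi_n'$ is $1$-Lipschitz with $\chi_n'(0)=0$. Hence $F$ is Fréchet differentiable, with
$$F'(x)g=g-Q(x,g)-\sum_n\chi_n'(x[v_n])\,g[v_n].$$
Thus $F'(0)=I$, and also $\|F(0)\|=h$.

On $\ell^1$ it suffices to estimate $(F'(x)-F'(y))g$ for basis vectors $g$. If $g$ is none of the $v_n$, its norm is $\|Q(x-y,g)\|\le\|x-y\|$. If $g=v_n$, then $Q(v_n,v_n)=0$ gives
$$\|Q(x-y,v_n)\|\le\|x-y\|-|(x-y)[v_n]|,$$
and the term with $\chi_n'$ adds at most $|(x-y)[v_n]|$. So $F'$ is $1$-Lipschitz.

(ii) We prove simultaneously that $F(\zeta_k)=-r_ku_l$, where $l=qn+\nu_j$. This holds for $k=0$. By the induction hypothesis, $\zeta_m$ is a nonnegative combination of the $u_i$ with $i<qn$, of norm $t_m$. Likewise, $\zeta_k-\zeta_m$ is a nonnegative combination of the $u_i$ with $qn\le i<l$, of norm $t_k-t_m$. Hence $F'(\zeta_m)u_l=(1-t_m)u_l$, which gives the stated step.

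If $c_k=0$, nothing changes. If $c_k=1$, then $l\in J_n$, and (13) becomes
$$F(\zeta_{k+1})=-Q\big(\zeta_k-\zeta_m+\tfrac12p_ku_l,\,p_ku_l\big)=-r_{k+1}u_{l+1}.$$

(iii) The norm of $\xi_m$ and (17) follow from the description of $\zeta_m$ and the formula for $F'$. Invertibility follows from (11).

Now substitute (16) into (14). The last term there, with its sign, is $ep_kQ(v_n,u_{qn+\nu_j})$. For $k=m$, the first term is $\chi_n(e)-e\chi_n'(e)=\frac12e^2w_n$. For $k>m$, it is the sum of the first two terms on the right of (19). $\square$

**Theorem 2.** *In the Lipschitz case, let $(a,b)$ be $(0,0)$, $(0,1)$ or $(1,0)$, and let $\alpha,\beta$ be arbitrary continuous nondecreasing radius functions. Then (2) converges on $\mathcal P(h)$ if and only if* (K) *holds. When* (K) *holds, there is a problem in $\mathcal P(h)$ for which both inequalities in (10) are equalities for every $k$.*

**Proof.** Sufficiency is Theorem 1. For the remaining assertions we use (16), where now $q\le2$.

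*Step 1: choice of the weights.* Suppose $d_m=e_mv_n$ and $t_m+e_m<1$, as is the case for $n=0$. We choose $W_{m+1}$ and $W_{m+2}$ so that

$$d_{m+j}=(-1)^{q-\nu_j}e_{m+j}v_{n+1}\qquad(j=1,2,3). \tag{20}$$

By (17) and (18), $d_{m+1}=\hat d_m=\hat e_mw_n$. This is (20) for $j=1$. Moreover,
$$\|y_n-x_n\|=\|p_mu_{qn}+\hat e_mw_n-e_mv_n\|=s_m.$$

Assume (20) for some $j\in\{1,2\}$, and let $k=m+j$. There are two cases.

- If $\nu_j<q$, then $q=2$, $\nu_j=1$ and $d_k=-e_kv_{n+1}$. The right side of (19) is
$$(\rho_ke_k+\tfrac12e_k^2+e_mp_k)v_{n+1}.$$
By (17), $\hat d_k=\hat e_kv_{n+1}$.

- If $\nu_j=q$, then $c_k=0$ and $d_k=e_kv_{n+1}$. The right side of (19) is
$$-(\rho_ke_k+e_mp_k)v_{n+1}-\tfrac12e_k^2w_{n+1}.$$
Since $w_{n+1}=\pm v_{n+2}$, (17) gives $\|\hat d_k\|=\hat e_k$ and $\hat d_k[v_{n+1}]\le0$.

In both cases there is no cancellation in $\hat\xi_k-\xi_k=p_ku_{qn+\nu_j}+\hat d_k-d_k$, so this vector has norm $s_k$. Choose a functional $\phi_k$ of norm one with $\phi_k(\hat\xi_k-\xi_k)=s_k$, and set

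$$W_kx=c_kx+(-1)^{q-\nu_{j+1}}\delta_k\phi_k(x)v_{n+1}. \tag{21}$$

Then (15) gives (20) for $j+1$. In particular, $d_{m+3}=e_{m+3}v_{n+1}$, and the construction continues as long as $t_m+e_m<1$.

The points $x_n$ are distinct, because their $u$-coordinates sum to the strictly increasing numbers $t_{3n}$. We may therefore define $A(x_n,y_n)=W_{3n+1}$ and $B(x_n,y_n)=W_{3n+2}$, with $A=aI$ and $B=bI$ elsewhere. Since $\|x_n\|=t_m+e_m$ and $\|y_n-x_n\|=s_m$, condition (C4) holds.

*Step 2: the first condition in* (K) *fails.* Let $N$ be the first index with $t_{3N}+e_{3N}\ge1$. By Remark 1, there is $h'\in(0,h]$ for which this sum equals $1$, while the earlier sums remain below $1$. The problem constructed with $h'$ belongs to $\mathcal P(h)$. By (17), it satisfies $F'(x_N)v_{N+1}=0$, so (2) is not well defined.

*Step 3: the first condition in* (K) *holds.* Then $t_*\le1$, and the construction never stops. Let $x_*=\lim\zeta_k$. Lemma 5(ii) and (20) give
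$$\|\xi_k\|=t_k+e_k,\qquad\|\xi_k-x_*\|=t_*-t_k+e_k.$$
This proves the assertion about equality.

Also, $\xi_k\to x_*$ in each coordinate. If $\{x_n\}$ converges in norm, its limit is therefore $x_*$, and $e_{3n}\to0$. By (4), $e_{k+1}\ge\min\{e_k,e_k^2/2\}$. Hence $e_{3n+2}\to0$, and then $e_{3n+1}\to0$. So convergence on $\mathcal P(h)$ implies (K). $\square$

From now on the radii are constant. For $(a,b)\ne(1,1)$ put $\Phi_-=\Phi$. For $(a,b)=(1,1)$ define $\Phi_-(\mu,\varepsilon)$ by

$$\begin{gathered}
X=\varepsilon\mu+\tfrac12\varepsilon^2,\qquad\hat Z=\frac{\varepsilon P_1+\tau_1(1+\varepsilon)X+X^2/2}{1-\varepsilon},\\
Z=\hat Z+\alpha\big(P_1+(1+2\varepsilon)X+\hat Z\big),\qquad V=\frac{\varepsilon P_2+\tau_2(Z+\varepsilon X)+\varepsilon Z+Z^2/2}{1-\varepsilon},\\
\Phi_-=\frac{V+\beta(P_2+Z+\varepsilon X+V)}{1-\tau_3}.
\end{gathered}\tag{22}$$

**Lemma 6.** *The function $\Phi_-$ is a power series with nonnegative coefficients and has the expansion (9). Suppose $0<h\le1/2$ and the sequence*
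$$\varepsilon_0^-=0,\qquad\varepsilon_{n+1}^-=\Phi_-(h_n,\varepsilon_n^-)$$
*reaches $[1,\infty)$. Then (2) does not converge on $\mathcal P(h)$.*

**Proof.** By Lemma 3 and Theorem 2, only $a=b=1$ needs proof. Nonnegativity of the coefficients is evident from (22), and $\Phi_-=\Phi$ at $\varepsilon=0$. For $\mu=1/2$ and $\alpha=\beta=0$ we find, up to $O(\varepsilon^3)$,
$$Z=\tfrac38\varepsilon+\varepsilon^2,\qquad\varepsilon X=\tfrac12\varepsilon^2,\qquad V=\tfrac{39}{128}\varepsilon+\tfrac{27}{16}\varepsilon^2.$$
This gives (9) for $\Phi_-$.

Take (16) with $q=3$. Choose the weights by (21), where $\phi_k$ is a norming functional of $\hat\xi_k-\xi_k$. As before, the problem lies in $\mathcal P(h)$.

Write $\vartheta=1-t_m$, and suppose $d_m=\vartheta\varepsilon v_n$ with $0\le\varepsilon<1$. Besides (17), we have
$$F'(\xi_m)w_n=\vartheta(w_n-\varepsilon w_n'),\qquad F'(\xi_m)w_n'=\vartheta w_n'.$$
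We evaluate (22) at $\mu=h_n$ and follow the three substeps.

First, (18) gives $d_{m+1}=\vartheta(Xw_n+\varepsilon Xw_n')$.

For $k=m+1$, the right side of (19) is
$$-\vartheta^2\big[\varepsilon Xw_n'+\big(\varepsilon P_1+\tau_1(1+\varepsilon)X+\tfrac12X^2\big)v_{n+1}\big].$$
Thus $\hat d_k=-\vartheta(\varepsilon Xw_n'+\hat Zv_{n+1})$ and $\|\hat\xi_k-\xi_k\|=\vartheta(P_1+(1+2\varepsilon)X+\hat Z)$. By (15) and (21),
$$d_{m+2}=-\vartheta(\varepsilon Xw_n'+Zv_{n+1}).$$

For $k=m+2$, the right side of (19) is
$$\vartheta^2\big[\varepsilon P_2+\tau_2(Z+\varepsilon X)+\varepsilon Z+\tfrac12Z^2\big]v_{n+1}.$$
Thus $\hat d_k=\vartheta Vv_{n+1}$ and $\|\hat\xi_k-\xi_k\|=\vartheta(P_2+Z+\varepsilon X+V)$. Consequently,
$$d_{m+3}=(1-t_{m+3})\Phi_-(h_n,\varepsilon)v_{n+1}.$$

By induction, $d_{3n}=(1-t_{3n})\varepsilon_n^-v_n$ up to and including the first index $N$ with $\varepsilon_N^-\ge1$. The numbers $\varepsilon_n^-$, $n\le N$, are continuous and nondecreasing in $h$, and they vanish at $h=0$. We can therefore decrease $h$ so that $\varepsilon_N^-=1$. Then (17) shows that $F'(x_N)$ is singular. $\square$

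Define the *optimal Kantorovich constant*
$$H(\alpha,\beta)=\sup\{h>0:\text{ scheme (2) converges on }\mathcal P(h)\}.$$
The scalar equation $h-x+x^2/2=0$ shows that $H\le1/2$.

**Theorem 3.** *In the Lipschitz case, let $a,b\in\{0,1\}$, and let the radii $\alpha,\beta\ge0$ be constant. With $\lambda,\kappa,\sigma$ as in Lemma 3,*

$$\log\frac1{1-2H(\alpha,\beta)}=\frac{\pi\log(1/\lambda)}{\sqrt{\kappa\sigma}}+O\Big(\log\frac1\sigma\Big)\qquad\text{as }\alpha+\beta\downarrow0. \tag{23}$$

**Proof.** Set $N_\sigma=\pi/(2\sqrt{\kappa\sigma})$. Since $\Phi(0,\varepsilon)=O(\varepsilon^2)$, we can fix $\gamma>0$ small enough for both applications of Lemma 4 below, and then $\mu_0>0$, so that
$$\Phi(\mu_0,\gamma)\le\gamma/2\qquad\text{for all }\alpha,\beta\le1.$$

*Upper bound for $1-2H$.* By Lemmas 3 and 4, the orbit of $0$ under $\Phi(1/2,\cdot)$ stays in $[0,\gamma]$ up to an index $N=N_\sigma+O(\log(1/\sigma))$. For small $\sigma$, define $h\in(0,1/2)$ by
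$$1-2h=\frac{\lambda^{2N}}{2\mu_0}.$$
Monotonicity gives $\varepsilon_n\le\gamma$ for $n\le N$. By (8), $h_n\le\mu_0$ for $n\ge N$. Hence $\varepsilon_n\le\gamma$ for all $n$.

Since $h_n\to0$, the number $\varepsilon_*=\limsup\varepsilon_n$ satisfies $\varepsilon_*\le\Phi(0,\varepsilon_*)\le\varepsilon_*/2$. Thus $\varepsilon_n\to0$, and (K) holds as in the proof of Lemma 2. Theorem 1 gives $1-2H\le\lambda^{2N}/(2\mu_0)$.

*Lower bound for $1-2H$.* Put $\mu_\sigma=(1-\sigma^2)/2$. On $[0,1/2]$, the functions $\Phi_-(\mu_\sigma,\cdot)$ and $\Phi_-(1/2,\cdot)$ differ by $O(\sigma^2)$. By Lemma 6, the orbit of $0$ under $\Phi_-(\mu_\sigma,\cdot)$ therefore satisfies the hypothesis of Lemma 4.

For $\gamma\le\varepsilon<1$ and small $\sigma$, nonnegativity of the coefficients gives
$$\Phi_-(\mu_\sigma,\varepsilon)\ge(1-O(\sigma^2))\varepsilon+(\kappa-O(\sigma^2))\varepsilon^2\ge\varepsilon+\tfrac12\kappa\gamma^2.$$
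Hence this orbit reaches $[1,\infty)$ at an index $M=N_\sigma+O(\log(1/\sigma))$.

Now define $h$ by $1-2h=\sigma^2\lambda^{2M}$. By (8), $h_n\ge\mu_\sigma$ for $n\le M$. By monotonicity, $\varepsilon_n^-$ reaches $[1,\infty)$ no later than index $M$. Lemma 6 gives $H\le h$.

We have shown that
$$\sigma^2\lambda^{2M}\le1-2H\le\frac{\lambda^{2N}}{2\mu_0}.$$
Taking logarithms proves (23). $\square$

Finally, we show that no choice of majorants in [1] recovers this range of $h$.

**Proposition 1.** *In the setting of Theorem 3, suppose that* (K) *holds and*

$$0<1-2h<(\alpha+\beta)^2h^6. \tag{24}$$

*Then $\mathcal P(h)$ contains a problem to which Theorem 1 applies, but for which the hypotheses of* [1, Theorem 1] *cannot be satisfied.*

**Proof.** Let $\Lambda=\sum_k\|\xi_{k+1}-\xi_k\|$. In [1, Theorem 1], the substeps are majorized by consecutive increments of a scalar sequence starting at $0$. Its limit $t^\circ$ satisfies $\psi_0(t^\circ)\le1$, and the centre condition (C2) is required on $U[x_0,t^\circ]$. For the operator (16),
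$$\|F'(tu_0)-I\|\ge\|Q(tu_0,u_0)\|=t\qquad(t\ge0).$$
So that theorem can apply only if $\Lambda\le t^\circ\le\psi_0(t^\circ)\le1$.

Take the problem constructed in Theorem 2 or Lemma 6 for the given $h$. Its $u$-coordinates contribute $t_*=1-\sqrt{1-2h}$ to $\Lambda$. Its $v_1$-coordinate starts at $0$, equals $e_3$ at $x_1$, and returns to $0$.

From (3) and (4), $e_2=\alpha h^2/2$, $t_2\ge h$ and $p_2\ge h^3/2$. Hence
$$e_3\ge he_2+\beta p_2\ge\tfrac12(\alpha+\beta)h^3.$$
By (24), $\Lambda\ge t_*+2e_3\ge1-\sqrt{1-2h}+(\alpha+\beta)h^3>1$. $\square$

By the proof of Theorem 3 and Remark 1, criterion (K) holds until $1-2h$ is exponentially small in $(\alpha+\beta)^{-1/2}$. The hypotheses of Proposition 1 can thus be met whenever $\alpha+\beta>0$ is small enough.

## 5. Numerical Experiments

The table lists values of the rational recurrences (6), (7) and (22), rounded to three decimals.

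| $(a,b)$ | $\alpha=\beta$ | $h$ | Sequence | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|---|---|---|
| $(0,0)$ | $1$ | $0.28$ | $\varepsilon_n$ | 0.180 | 0.229 | 0.192 | |
| $(0,0)$ | $1$ | $0.29$ | $\varepsilon_n$ | 0.196 | 0.293 | 0.392 | $>1$ |
| $(1,1)$ | $0.1$ | $0.499$ | $\varepsilon_n$ | 0.055 | 0.150 | 0.213 | 0.016 |
| $(1,1)$ | $0.1$ | $0.4999$ | $\varepsilon_n^-$ | 0.056 | 0.168 | 0.591 | $>1$ |

**Example 1.** Suppose only that $\|A_n\|\le1$ and $\|B_n\|\le1$. The weights may be singular and may change at every step. The first row passes the test of Lemma 2, while the second violates (K). By Theorem 2,
$$0.28\le H\le0.29.$$
At $h=0.28$, the extremal orbit has length at least $t_*+2(e_3+e_6+e_9)>1.15$. By the argument of Proposition 1, its convergence does not follow from [1, Theorem 1].

**Example 2.** Suppose both weights of Traub's three step scheme carry an error of up to ten percent, that is, $\|A_n-I\|\le0.1$ and $\|B_n-I\|\le0.1$. The last two rows, with Lemma 2, Theorem 1 and Lemma 6, give
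$$0.499\le H\le0.4999.$$
These errors therefore reduce the Kantorovich constant by at most $0.2$ percent.

## 6. Conclusions

Bounding a reference orbit and the distance from it separately gives a semi-local theorem for (2) that needs neither invertible weights nor conditions on the unknown iterates. In the Lipschitz case, its criterion and error bounds are exact for weight balls of any size centred at $(O,O)$, $(O,I)$ or $(I,O)$. For these centres and for $(I,I)$, the admissible constant radii have order $\big(\log\frac1{1-2h}\big)^{-2}$ as $h\uparrow1/2$, with the leading constant determined by (23). An exact criterion for the centre $(I,I)$ with fixed positive radii, and for moduli other than $\psi_0(t)=\psi(t)=Lt$, is not obtained here.
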